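# Optimal Relaxation Rates for Weighted Circular Ensembles of Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nagao and Forrester solved Dyson's circular Brownian motion at $\beta=2$ for three initial conditions, each containing a free weight function. For $N$ particles they found that the unitary symmetry is approached with an error $O(e^{-N\tau/2})$. We determine how much can be gained by choosing the weight. Over positive continuous weights, the infimum of the Hellinger distance from equilibrium at time $\tau$ has exact order $e^{-(N+1)\tau}$, $e^{-N\tau}$ and $e^{-N\tau/2}$ for the symmetric unitary, self-dual quaternion unitary and antisymmetric type initial conditions. The constants are independent of $N\ge2$ and $\tau$. No single positive continuous weight has a decay exponent above $N$, whereas complex weights give arbitrarily large exponents in the symmetric case with $N$ even. For the first two ensembles with positive weights, we also prove that if the centered traces of the $k$-th powers converge to independent complex Gaussians with variances $gk$, $g>0$, then $g=2$. The unitary value $g=1$ cannot be imitated.

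*KEYWORDS*: random matrix; Dyson Brownian motion; relaxation rate; Pfaffian

## 1 Introduction

In Dyson's Brownian motion model with unitary symmetry [1], $N\ge2$ eigenvalues $z_j=e^{i\theta_j}$ move according to

$$d\theta_j=dB_j+\frac12\sum_{l\ne j}\cot\frac{\theta_j-\theta_l}{2}\,d\tau .\tag{1.1}$$

The equilibrium is the circular unitary ensemble (CUE), and the eigenfunctions are the characters of the unitary group. For an $N$-element set $S\subset\mathbb Z+(N-1)/2$, listed in increasing order, put

$$a_S=\det[e^{im\theta_j}]_{m\in S,\ 1\le j\le N},\qquad s_S=a_S/a_{S_0},\qquad S_0=\{m:|m|<N/2\}.$$

The $s_S$ are orthonormal in the CUE. Writing $\mathbb E$ for the initial average, the density at time $\tau>0$ relative to the CUE is

$$f_\tau=\sum_S e^{-E_S\tau}(\mathbb E s_S)\,\overline{s_S},\qquad E_S=\frac12\sum_{m\in S\triangle S_0}\Big|m^2-\frac{N^2}{4}\Big|.\tag{1.2}$$

Five characters will be important. In terms of the trace $T=\sum z_j$ and the determinant $D=\prod z_j$, they are

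$$\begin{array}{c|ccccc}s_S&T&D&\bar DT&|T|^2-1&DT\\ \hline E_S&N/2&N/2&N-1&N&N+1\end{array}\tag{1.3}$$

We consider the three initial conditions of Nagao and Forrester [2].

- **(I) Symmetric unitary.** The density is proportional to $\prod_jU(\theta_j)\prod_{j<l}|z_j-z_l|$.
- **(II) Self-dual quaternion unitary** ($N$ even). There are $N/2$ doubly occupied points, with density proportional to $\prod_jU(\theta_j)^2\prod_{j<l}|z_j-z_l|^4$.
- **(III) Antisymmetric type** ($U$ even). There are $\lfloor N/2\rfloor$ points with density proportional to $\prod_jU(\theta_j)^2\prod_{j<l}|z_j-z_l|^2|z_j-\bar z_l|^2$, together with their conjugates. For $N$ odd there is also a particle at $1$, and the density has the further factor $\prod_j|1-z_j|^2$.

Unless called complex, a *weight* $U$ is a continuous, strictly positive function on the circle. We measure the distance from equilibrium by

$$d_{TV}=\tfrac12\|f_\tau-1\|_1\ \le\ d_H=\|\sqrt{f_\tau}-1\|_2\ \le\ d_2=\|f_\tau-1\|_2,$$

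with norms taken in the CUE. By the Markov property, these are also the distances between the joint distribution at any times $\tau=\tau_1<\dots<\tau_M$ and its stationary counterpart.

We now describe the earlier work. Transitions to the CUE with $U=1$ were analyzed by Pandey and Shukla [3] and by Forrester [4]. In [2] all dynamical correlations were evaluated for general $U$, with an error estimate $O(e^{-N\tau/2})$ for large $\tau$. Later results include the cutoff for Brownian motion started at the identity of a classical group [5] and the universality of the orthogonal to unitary crossover [6].

Those results concern given initial data. By (1.2), one can try to relax faster by choosing $U$ to cancel slow modes, which is the mechanism of the strong Mpemba effect [7]. A weight has infinitely many parameters, so one might expect that any number of modes can be cancelled. The fluctuation theorems of [8, 9] do not decide this, because they assume regular potentials, while a weight may vary on the scale of the level spacing. General measures on the circle are treated in [10], but at $\beta=2$.

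The purpose of this paper is to find the exact limit of this acceleration. We prove that $\inf_Ud_H$ lies between two absolute positive multiples of $e^{-\kappa\tau}$, where

$$\kappa=N+1\ \text{ for (I)},\qquad \kappa=N\ \text{ for (II)},\qquad \kappa=N/2\ \text{ for (III)}.\tag{1.4}$$

Section 2 gives inequalities which prevent the five modes (1.3) from being small simultaneously. Section 3 deduces the lower bounds and constructs weights matching them. Section 4 shows that for (I) and (II) an obstruction remains even if only traces are observed.

Throughout, $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$ and $V=\operatorname{Var}T$. The letters $c,C$ denote positive absolute constants.

## 2 Inequalities for the Initial Distributions

### 2.1 Symmetric Unitary Initial Condition

We superimpose two independent spectra, a device familiar from [11, 12]. Conditioning on the superposition eliminates the weight. What remains is a discrete $\beta=2$ ensemble, invariant under the particle-hole duality of [13].

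*Theorem 1*

For (I) with any weight, $\operatorname{Var}D<V\le2$. Moreover, with $\tilde T=T-\mathbb ET$,

$$3V^2-2V(1+|\mathbb ED|)\le|\mathbb E D\tilde T|^2+|\mathbb E\bar D\tilde T|^2+16\,(V-\operatorname{Var}D).\tag{2.1}$$

*Proof.* Let $X,X'$ be independent samples, with primes marking functions of $X'$. Put

$$G=|T-T'|^2-|D-D'|^2,\qquad\text{so that}\quad\mathbb EG=2(V-\operatorname{Var}D).$$

Let $\mathbb E_W$ denote the average given the $2N$-point set $W=X\cup X'$, and let $\Delta$ be the Vandermonde product. The conditional probability of $X$ is proportional to

$$|\Delta(X)\Delta(W\setminus X)|=|\Delta(W)|\,|\Delta(X)|^2\prod_{z\in X}\mu(z),\qquad\mu(z)=\prod_{\zeta\in W\setminus\{z\}}|z-\zeta|^{-1}.\tag{2.2}$$

Since $G$ and $|T-T'|$ are invariant under rotations, we may compute their conditional moments assuming $DD'=1$.

For $0\le n\le2N$, give each $n$-subset $X$ of $W$ the mass $|\Delta(X)|^2\prod_{z\in X}\mu(z)e^{tz+\bar t\bar z}$. Let $Z_n$ be the total mass. Let $x_n$ and $K_n$ be the averages of $\prod_{X}z$ and of its square, and put $v_n=1-|x_n|^2$. With $\partial=\partial/\partial t$, the Toeplitz lattice relations (see [14]) read, for $0<n<2N$,

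$$\begin{gathered}\partial\bar\partial\log Z_n=v_n=\frac{Z_{n+1}Z_{n-1}}{Z_n^2},\qquad\partial^2\log Z_n=-v_nx_{n+1}\bar x_{n-1},\\ \partial x_n=-v_nx_{n+1},\qquad\bar\partial x_n=v_nx_{n-1},\qquad K_n=x_n^2-v_nx_{n+1}x_{n-1}.\end{gathered}\tag{2.3}$$

Each evaluates a covariance among $T,\bar T,D,\bar D$, and is the Desnanot–Jacobi identity for a contiguous block of order $n+1$ in the Toeplitz moment matrix. They imply

$$\partial v_n=v_n(x_{n+1}\bar x_n-x_n\bar x_{n-1}),\qquad\partial\bar\partial x_n=v_n(x_{n+1}x_{n-1}\bar x_n-x_n).$$

We evaluate everything at $t=0$. The left side of (2.2) is invariant under complementation, so $x_{N-j}=\bar x_{N+j}$. Write

$$x=x_N\in\mathbb R,\qquad y=x_{N+1},\qquad u=x_{N+2},\qquad v=1-x^2,\qquad w=1-|y|^2.$$

Both $v$ and $w$ are positive, since $\prod_Xz$ is not constant on $n$-subsets when $0<n<2N$. Also $T-T'=2T_c$, where $T_c=T-\mathbb E_WT$, and $D\bar D'=D^2$. Hence (2.3) gives

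$$\mathbb E_W|T_c|^2=v,\qquad K_N=1-v(1+|y|^2),\qquad\mathbb E_WG=2vw>0.\tag{2.4}$$

This proves $\operatorname{Var}D<V=2\mathbb Ev\le2$.

Next we need fourth order averages. We have $\partial v_N=\bar\partial v_N=0$ and

$$\begin{aligned}\partial\bar\partial v_N&=2v(w-v),\\ \partial\bar\partial(x_N^2)&=-2vwx^2-2v^2|y|^2,\\ \partial\bar\partial(x_{N+1}x_{N-1})&=w\big[2x\operatorname{Re}(u\bar y^2)-2|y|^2-w(|u|^2+x^2)\big].\end{aligned}$$

Therefore $\partial\bar\partial K_N=vw\eta$, where

$$\eta=w(|u|^2+x^2)-2x\operatorname{Re}(u\bar y^2)-2x^2\le w(1+x^2)+2|x||y|^2-2x^2\le v.$$

The relations between moments and cumulants give

$$\mathbb E_W|T_c|^4=\partial\bar\partial v_N+2v^2+|\partial^2\log Z_N|^2=2vw+v^2|y|^4,$$

$$\mathbb E_W\big[D^2|T_c|^2\big]=vw\eta+vK_N.$$

Combining these, we find

$$\mathbb E_W\big[G\,|T-T'|^2\big]=8vw\big[4+\eta-v(1+2|y|^2)\big]\le32vw=16\,\mathbb E_WG.\tag{2.5}$$

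On the other hand, the independence of $X$ and $X'$ gives

$$\mathbb E|T-T'|^4=2\mathbb E|\tilde T|^4+4V^2+2|\mathbb E\tilde T^2|^2\ge6V^2,$$

$$\mathbb E\big[|T-T'|^2|D-D'|^2\big]\le4V+4V|\mathbb ED|+2|\mathbb ED\tilde T|^2+2|\mathbb E\bar D\tilde T|^2.$$

Inserting these in the average of (2.5) yields (2.1). ∎

### 2.2 Self-Dual Quaternion Unitary Initial Condition

Here conditioning on a superposition would give a $\beta=8$ ensemble, so we use a different method. Define

$$\omega(f,g)=\int_{-\pi}^{\pi}(fg'-f'g)\,U^2d\theta,\qquad\omega_{mk}=\omega(e^{im\theta},e^{ik\theta}).$$

De Bruijn's formula [15] gives $\operatorname{Pf}\omega_S=Z\,\mathbb Es_S$, with $Z=\operatorname{Pf}\omega_{S_0}\ne0$.

Let $I$ be a list of even length, and let $[\,\cdots]$ denote the Pfaffian on $I$ followed by the displayed indices. A Schur complement gives the standard identities (see [16])

$$\det\omega_{Iij,Ikl}=[ik][jl]-[il][jk],\qquad[\,]\,[1234]=[12][34]-[13][24]+[14][23].\tag{2.6}$$

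Take $I=\{m:|m|\le(N-3)/2\}$, and let $1,2,3,4$ stand for $-\frac{N+1}2,-\frac{N-1}2,\frac{N-1}2,\frac{N+1}2$. Then

$$\frac1Z\big([23],[24],[13],[34],[12],[14]\big)=\mathbb E\big(1,\,T,\,\bar T,\,D,\,\bar D,\,|T|^2-1\big).\tag{2.7}$$

The second identity in (2.6) now expresses $V-\operatorname{Var}D$ as a ratio of partition functions. This is an equation of the Pfaff–Toda hierarchy [17]. We need bounds which do not depend on $U$.

*Theorem 2*

For (II) with any weight,

$$4|\mathbb ED|^2+3(V-1)\ge\frac1{54},\qquad V-\operatorname{Var}D\ge10^{-5}V^4,\qquad V\le8.\tag{2.8}$$

*Proof.* We express $V$ and $\operatorname{Var}D$ through the spectrum of an auxiliary random matrix.

On functions of two $N$-tuples of angles $x,y$, define a linear functional by

$$\langle s_S(x)s_{S'}(y)\rangle=Z^{-2}\det\omega_{S,S'}.$$

It is symmetric in $x$ and $y$, since $N$ is even. From (2.6) and (2.7),

$$\langle T(x)\bar T(y)\rangle=|\mathbb ED|^2+\mathbb E|T|^2-1,\qquad\langle|T(x)|^2\rangle=1+|\mathbb ET|^2-|\mathbb ED|^2.$$

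These, and one more application of (2.6), give

$$\langle\bar D(x)D(y)\rangle=1-V,\qquad\langle|T(y)-T(x)|^2\rangle=2(2\operatorname{Var}D-V).\tag{2.9}$$

Expanding the determinants, as in Andréief's identity, we also have

$$\langle F\rangle=\frac1{N!\,Z^2}\int\partial_{\epsilon_1}\cdots\partial_{\epsilon_N}\Big[F(\theta-\epsilon,\theta+\epsilon)\,a_{S_0}(\theta-\epsilon)\,a_{S_0}(\theta+\epsilon)\Big]_{\epsilon=0}\prod_{j=1}^NU(\theta_j)^2d\theta_j.$$

Modulo the squares $\epsilon_j^2$, the product of sines in $a_{S_0}$ gives

$$\frac{a_{S_0}(\theta-\epsilon)\,a_{S_0}(\theta+\epsilon)}{a_{S_0}(\theta)^2}=\prod_{j<l}\Big(1+\frac{2\epsilon_j\epsilon_l}{|z_j-z_l|^2}\Big).\tag{2.10}$$

Introduce the hermitian antisymmetric matrix

$$L_{jl}=\frac1{2i\sin\frac{\theta_j-\theta_l}2}=\frac{z_j^{1/2}z_l^{1/2}}{z_j-z_l}\quad(j\ne l),\qquad L_{jj}=0.$$

In $\det(L+\operatorname{diag}t_j)$, the cycles on any given set of three or more indices cancel. Indeed, inserting an index $k$ in an edge $j\to l$ of a cycle multiplies its contribution by $-z_k[(z_j-z_k)^{-1}-(z_l-z_k)^{-1}]$, and this telescopes around the cycle. The determinant is therefore a sum over matchings, with a factor $-|z_j-z_l|^{-2}$ for each pair and $t_j$ for each unmatched index.

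In particular, $(-1)^{N/2}\det L>0$. Also, the coefficient of $\epsilon_1\cdots\epsilon_N$ in the product of (2.10) with $\prod_j(1+2it_j\epsilon_j)$ is

$$(i\sqrt2)^N\det(L+\sqrt2\operatorname{diag}t_j).$$

Let $\mathbb E^*$ denote the average with probability density proportional to $|a_{S_0}|^2|\det L|\prod_jU(\theta_j)^2$. The choice $t_j=1$ represents $\bar D(x)D(y)$. The coefficient of $rs$ for the choice $t_j=rz_j-s\bar z_j$ represents $|T(y)-T(x)|^2$. Put $Y=\operatorname{diag}z_j$. Since $\langle1\rangle=1$ and $L^{-1}$ has zero diagonal, (2.9) becomes

$$1-V=\mathbb E^*\det(1+\sqrt2L^{-1}),\qquad2\operatorname{Var}D-V=\mathbb E^*\operatorname{tr}(L^{-1}YL^{-1}Y^{-1}).\tag{2.11}$$

The matrix $L$ is a Lax matrix of the classical Sutherland system, and the following rank one relation and spectral gap are known in that setting [18]. With $L_\pm=Y^{\pm1/2}LY^{\mp1/2}$ and $e=(1,\dots,1)^{\mathsf T}$,

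$$L_++1=L_-+ee^{\mathsf T}.\tag{2.12}$$

Both $L_\pm$ are hermitian and have the spectrum of $L$. By interlacing, consecutive eigenvalues of $L$ differ by at least $1$. They are thus $\pm h_1,\dots,\pm h_{N/2}$, with

$$h_1\ge\tfrac12,\qquad h_{k+1}\ge h_k+1.\tag{2.13}$$

To evaluate the trace in (2.11), write (2.12) as

$$L_-^{-1}-L_+^{-1}=L_+^{-1}(ee^{\mathsf T}-1)L_-^{-1}=L_-^{-1}(ee^{\mathsf T}-1)L_+^{-1}.$$

Take the trace of the first equality, and apply $e^{\mathsf T}(\cdot)e$ to the two outer expressions. With $\alpha_\pm=e^{\mathsf T}L_\pm^{-1}e$, we obtain

$$\operatorname{tr}(L_-^{-1}L_+^{-1})=e^{\mathsf T}L_-^{-1}L_+^{-1}e=1-(1+\alpha_-)(1-\alpha_+)=1-\frac{\det(L+1)\det(L-1)}{(\det L)^2}.$$

Consequently

$$1-V=\mathbb E^*Q,\qquad1+V-2\operatorname{Var}D=\mathbb E^*P,\tag{2.14}$$

where $\nu_k=h_k^{-2}$, $P=\prod_k(1-\nu_k)^2$ and $Q=\prod_k(1-2\nu_k)$.

By (2.13), the factors of $Q'=\prod_{k\ge2}(1-2\nu_k)$ are positive, and

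$$1\ge Q'\ge\prod_{k=2}^\infty\Big(1-\frac2{(k-\frac12)^2}\Big)=-\frac{\cos(\pi\sqrt2)}7>\frac1{27}.$$

Since $P\ge(1-\nu_1)^2Q'$, it follows that

$$2P-Q\ge(1-2\nu_1+2\nu_1^2)\,Q'\ge\frac1{54},\qquad P-Q\ge\frac{h_1^{-4}}{27}.$$

Furthermore, $1-Q=1-Q'+2\nu_1Q'$ lies in $[0,8]$, and

$$1-Q\le2\sum_k\nu_k\le2(h_1^{-2}+h_1^{-1})\le6/h_1.$$

Averaging by means of (2.14) gives the first and third inequalities of (2.8). Jensen's inequality gives $2(V-\operatorname{Var}D)=\mathbb E^*(P-Q)\ge(V/6)^4/27$, which implies the second. ∎

## 3 Relaxation toward the Unitary Symmetry

*Theorem 3*

Let $\kappa$ be given by (1.4). For all $N\ge2$ (even for (II)) and all $\tau>0$,

$$c\,e^{-\kappa\tau}\le\inf_Ud_H\le C\,e^{-\kappa\tau},\qquad\inf_Ud_{TV}\ge\frac{c\,e^{-\kappa\tau}}{1+N\tau}.\tag{3.1}$$

The infima are over positive continuous weights, which may depend on $N$ and $\tau$. For $N\tau\ge1$, the upper bound also holds for $\inf_Ud_2$.

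The proof occupies the next two subsections.

### 3.1 Lower Bounds

For (III) we have $D=1$ initially. Its average at time $\tau$ is $e^{-N\tau/2}$, so $2d_{TV}\ge e^{-N\tau/2}$.

For (I) and (II), we claim that some character $\phi$ in (1.3), with eigenvalue at most $\kappa$, satisfies

$$|\mathbb E\phi|\ge1/200.$$

Suppose not. For (I) we would have $|V-1|\le1/100$, and the left side of (2.1) would exceed $0.9$ while the right side would be below $0.1$. For (II) we would have $4|\mathbb ED|^2+3(V-1)\le0.0151<1/54$, contrary to (2.8). This proves the claim, and hence

$$\Big|\int\phi\,(f_\tau-1)\Big|\ge\frac{e^{-\kappa\tau}}{200},\tag{3.2}$$

where the integral is taken in the CUE.

It remains to control the tails of $\phi$. Multiplying the initial density by $e^{\operatorname{Re}(tT)}$ only changes the weight. The bound $V\le8$ therefore bounds the Hessian of $\log\mathbb Ee^{\operatorname{Re}(tT)}$ for every $t$, and

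$$\mathbb Ee^{\operatorname{Re}(t\tilde T)}\le e^{4|t|^2}.\tag{3.3}$$

Itô's formula applied to (1.1) gives

$$T(\tau)=e^{-N\tau/2}T(0)+i\int_0^\tau e^{-N(\tau-s)/2}\sum_jz_j\,dB_j.$$

The real and imaginary parts of the integral have quadratic variation at most $1$. Thus $T(\tau)$ deviates from its mean by more than $r$ with probability at most $Ce^{-cr^2}$. Letting $\tau\to\infty$, the same holds in the CUE, where the mean is zero.

If the modulus of the mean of $T(\tau)$ exceeds a large absolute constant, these bounds give $d_H\ge d_{TV}\ge1/2$. Otherwise, since $|\phi|\le1+|T|^2$, the probability that $|\phi|>r$ is at most $Ce^{-cr}$ under both laws. By the Cauchy–Schwarz inequality, the left side of (3.2) is then at most

$$d_H\,\|\phi\,(\sqrt{f_\tau}+1)\|_2\le C\,d_H.$$

By truncation it is also at most $2r\,d_{TV}+Ce^{-cr}$. Taking $r$ to be a large multiple of $1+N\tau$ completes the lower bounds.

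### 3.2 Optimal Weights

Put $\ell_m=\big||m|-N/2\big|$. This takes each of the values $\frac12,\frac32,\dots$ at most four times, and $E_S\ge\frac N4\sum_{m\in S\triangle S_0}\ell_m$. Suppose that an initial law satisfies

$$\mathbb Es_S=0\quad(0<E_S<\kappa),\qquad|\mathbb Es_S|\le\prod_{m\in S\triangle S_0}(1+2\ell_m).\tag{3.4}$$

Then, for $N\tau\ge1$,

$$d_2^2\le e^{-2\kappa(\tau-1/N)}\sum_S|\mathbb Es_S|^2e^{-2E_S/N}\le e^{3-2\kappa\tau}\prod_{\ell=\frac12,\frac32,\dots}\big(1+(1+2\ell)^2e^{-\ell/2}\big)^4,$$

and the product converges. For $N\tau<1$, the bound $d_H\le\sqrt2$ suffices.

At fixed $N$ and $\tau$, the quantity $d_2$ is continuous under weak convergence of the initial law, because $\sup|s_S|$ grows polynomially in the entries of $S$. It is therefore enough to verify (3.4) for a weak limit of weighted ensembles.

**(I)** Let $U\,d\theta$ tend to the uniform measure on the $(N+1)$-th roots of unity. In the limit, the particles occupy all roots except a uniformly chosen one, $\zeta$, and $D=(-1)^N\bar\zeta$.

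If two elements of $S$ are congruent modulo $N+1$, then $s_S=0$. Otherwise $S\equiv S_0+k$ modulo $N+1$ for some integer $k$, and $s_S=\pm D^k$. Hence $|\mathbb Es_S|\le1$, and $\mathbb Es_S=0$ unless $S\equiv S_0$. In that case every $m\in S\setminus S_0$ has $|m|\ge(N+3)/2$, so for $S\ne S_0$

$$E_S\ge\frac12\Big[\Big(\frac{N+3}2\Big)^2-\Big(\frac{N-1}2\Big)^2\Big]=N+1.$$

**(II)** Take $U=1$, so that $\omega_{mk}=4\pi ik\,\delta_{m+k,0}$. Then $\mathbb Es_S=0$ unless $S=-S$, and in that case

$$|\mathbb Es_S|=\prod_{m\in S,\,m>0}m\Big/\prod_{m\in S_0,\,m>0}m.$$

For $m\ge\frac12$, both $2m/N$ and $N/(2m)$ are at most $1+2\ell_m$, which gives the bound in (3.4). A symmetric $S\ne S_0$ replaces at least two elements of $S_0$. Each replacement costs at least $N/2$, so $E_S\ge N$.

**(III)** Let $U^2d\theta$ tend to the uniform measure on the roots of $z^N=(-1)^{N-1}$. In the limit the particles occupy exactly these roots. Hadamard's inequality gives $|a_S|\le N^{N/2}=|a_{S_0}|$, and $E_S\ge N/2$ for every $S\ne S_0$.

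This completes the proof of Theorem 3. ∎

### 3.3 Fixed Weights and Complex Weights

For a fixed weight, (1.2) shows that the decay exponent as $\tau\to\infty$ is

$$\gamma(U)=\inf\{E_S:S\ne S_0,\ \mathbb Es_S\ne0\}.$$

This definition also applies to the complex weights allowed in [2], provided that the normalization does not vanish.

*Theorem 4*

(a) For (I) and (II), every positive continuous weight satisfies $\gamma(U)\le N$, with equality for $U=1$. For (III), $\gamma(U)=N/2$.

(b) For (I) with any fixed even $N$, complex trigonometric polynomials $U$ give arbitrarily large $\gamma(U)$.

*Proof.* (a) If $\mathbb ED=0$ and $\mathbb E|T|^2=1$, then $V\le1=\operatorname{Var}D$. This contradicts Theorem 1 for (I) and Theorem 2 for (II), so $\gamma(U)\le N$. For $U=1$, rotation invariance forces $\mathbb Es_S=0$ unless the elements of $S$ sum to zero. For $S\neq S_0$ this requires at least two replacements, so $\gamma(1)\ge N$. For (III), use $D=1$.

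(b) De Bruijn's formula gives $\mathbb Es_S=\operatorname{Pf}J_S/\operatorname{Pf}J_{S_0}$, where

$$J_{mk}=\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\operatorname{sgn}(\varphi-\theta)\,U(\theta)U(\varphi)\,e^{im\theta+ik\varphi}\,d\theta\,d\varphi .$$

For $U=1$ and half-integers $m,k$, this equals $(4\pi i/k)\delta_{m+k,0}$. Fix $r\ge1$, put $M=N+2r$, and take

$$U=1+2\sum_{j=1}^ru_j\cos(jM\theta).$$

For $|m|,|k|<M/2$ we then have

$$J_{mk}=4\pi i\,\rho(k)\,\delta_{m+k,0},\qquad\rho(k)=\frac1k+\sum_{j=1}^r\frac{2k\,u_j^2}{k^2-j^2M^2}.$$

Choose the $u_j^2$ so that $\rho$ vanishes at the $r$ half-integers between $N/2$ and $M/2$. This is possible because a Cauchy matrix is invertible. The numerator of $k\rho(k)$ is a nonzero polynomial of degree at most $r$ in $k^2$, so these points and their negatives are its only zeros. Thus $\operatorname{Pf}J_{S_0}\ne0$, while $\operatorname{Pf}J_S=0$ for every other $S\subset(-M/2,M/2)$. Therefore $\gamma(U)\ge(M^2-N^2)/8$. ∎

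For (I), the exponent $N+1$ of Theorem 3 is thus reached only by letting the weight change with the observation time.

## 4 The Case of Gaussian Traces

The obstructions above involve $D$. We now ask whether a weight can at least imitate the CUE traces $p_k=\sum_jz_j^k$. As $N\to\infty$, these tend to independent rotation invariant complex Gaussians with variances $k$ [19]. For (I) and (II) with $U=1$, the variances are $2k$ [20].

*Theorem 5*

Consider a sequence of ensembles (I), or of ensembles (II), with arbitrary sizes and positive continuous weights. Suppose that $(p_k-\mathbb Ep_k)_{k\ge1}$ converges in finite dimensional distributions to independent centered rotation invariant complex Gaussians with variances $gk$, where $g>0$. Then $g=2$.

*Proof.* For $|a|<1$, let $T_a$ and $D_a$ be the sum and product of the points $(z_j-a)/(1-\bar az_j)$. This map of the circle changes each ensemble only through its weight. Hence Theorems 1 and 2 and (3.3) apply to $T_a$ and $D_a$. For distinct $a,b$ in the disc, put

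$$\chi(a)=\prod_j(z_j-a),\qquad A=\frac{\chi(a)}{\chi(b)},\qquad\Lambda=\frac{|a-b|^2}{(1-|a|^2)(1-|b|^2)}.$$

We have $\bar T_a=-N\bar a-(1-|a|^2)\chi'(a)/\chi(a)$. Averaging $\operatorname{Var}T_a\le8$ over $|a|=r$ gives

$$\sum_kr^{2k-2}\operatorname{Var}p_k\le8(1-r^2)^{-2}.$$

So the centered power series of $\log(\chi(a)/\chi(0))$ and its derivative converge in $L^2$, uniformly along the sequence. Integrating $\chi'/\chi$ from $b$ to $a$ and using (3.3) shows that $\log|A|$ has uniformly Gaussian tails about its mean. Since $\sum_k|a^k-b^k|^2/k=\log(1+\Lambda)$, the hypothesis implies, for real $s$,

$$\operatorname{Var}T_a\to g,\qquad e^{-s\mathbb E\log|A|}\,\mathbb E|A|^s\to(1+\Lambda)^{gs^2/4}.\tag{4.1}$$

We compare these limits with exact identities for ratios of characteristic polynomials. The identities are of the type established by Borodin and Strahov [21], and we derive the forms needed.

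**(I)** Condition on $W$ as in Section 2.1. Consider the Gram matrix in $L^2(\mu)$ of the functions

$$(z-a)z^k\quad(0\le k\le N-2),\qquad1,\qquad\frac{z-a}{z-b}.$$

Its determinant is $|a-b|^2$ times the Gram determinant of $1,\dots,z^{N-1},(z-b)^{-1}$. The minor on the first $N-1$ functions does not depend on $b$. The Desnanot–Jacobi identity for the last two rows and columns therefore gives

$$\operatorname{Var}(A\mid W)=\Lambda\,\alpha(a)\beta(b)$$

with continuous functions $\alpha,\beta$. Letting $b\to a$ shows that $\alpha(a)\beta(a)=\sigma_a^2$, where $\sigma_a=\operatorname{Var}(T_a\mid W)^{1/2}$. Thus

$$\operatorname{Var}(A\mid W)\operatorname{Var}(A^{-1}\mid W)=\Lambda^2\sigma_a^2\sigma_b^2.$$

The product $AA'$ is determined by $W$, and $\mathbb E_W|A/A'|=\mathbb E_W|A'/A|$. Hence

$$\mathbb E_W|A/A'|=\big(\mathbb E_W|A|^2\,\mathbb E_W|A|^{-2}\big)^{1/2}\ge\Lambda\sigma_a\sigma_b.$$

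Averaging over $W$ and using (4.1), we obtain

$$\limsup\mathbb E\sigma_a\sigma_b\le(1+\Lambda)^{g/2}/\Lambda.$$

By (2.4), $\sigma_a\le1$ and $\mathbb E\sigma_a\ge\mathbb E\sigma_a^2\to g/2$. In particular, $g\le2$. For $n$ distinct points $a_i$, the inequality $(\mathbb E\sum_i\sigma_{a_i})^2\le\mathbb E(\sum_i\sigma_{a_i})^2$ gives

$$\frac{n^2g^2}4\le n+\sum_{i\ne j}\frac{(1+\Lambda_{ij})^{g/2}}{\Lambda_{ij}}.$$

If $g<2$, the last sum tends to zero as the $a_i$ approach distinct boundary points. Taking $n>4/g^2$ gives a contradiction.

**(II)** Let $a,b\ne0$, and put

$$(\xi_1,\xi_2,\xi_3,\xi_4)=(a,1/\bar a,b,1/\bar b),\qquad q(z)=(z-\xi_1)(z-\xi_2).$$

Apply (2.6) with $I$ the list $qz^k$, $0\le k\le N-3$, and with the index $i$ standing for $q/(z-\xi_i)$. All functions are multiplied by $z^{-(N-1)/2}$ before being inserted in $\omega$. A change of basis and de Bruijn's formula give

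$$[ij]=(\xi_i-\xi_j)\,Z\,\mathbb E\frac{\chi(\xi_1)\chi(\xi_2)}{\chi(\xi_i)\chi(\xi_j)}.$$

The Pfaffian $[\,]$ does not depend on $b$. The Pfaffian $[1234]$ is $(\xi_1-\xi_2)q(\xi_3)q(\xi_4)$ times that of the list $1,\dots,z^{N-1},(z-\xi_3)^{-1},(z-\xi_4)^{-1}$, which does not depend on $a$.

Put $B=\chi(a)/(D\overline{\chi(b)})$, so that $|B|=|A|$. Since $\chi(1/\bar a)=(-\bar a)^{-N}D\overline{\chi(a)}$, the second identity of (2.6) becomes

$$F(a,b):=(1+\Lambda)\operatorname{Var}A-\Lambda\operatorname{Var}B=\Lambda(1+\Lambda)\,\alpha(a)\beta(b),$$

again with continuous $\alpha,\beta$. Dividing by $\Lambda$ and letting $b\to a$ shows that $\alpha(a)\beta(a)=R_a$, where $R_a=\operatorname{Var}T_a-\operatorname{Var}D_a$. Therefore

$$R_aR_b=\frac{F(a,b)F(b,a)}{\Lambda^2(1+\Lambda)^2}.\tag{4.2}$$

By Theorem 2 and (4.1), every limit point of $R_a$ or $R_b$ lies in $[10^{-5}g^4,\,g]$.

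Now $\big|F(a,b)-\mathbb E|A|^2\big|\le(1+\Lambda)(\mathbb E|A|)^2$. Multiply the two factors in the numerator of (4.2) by $e^{\mp2\mathbb E\log|A|}$, which leaves their product unchanged. By (4.1), each factor then has all its limit points within $(1+\Lambda)^{1+g/2}$ of $(1+\Lambda)^g$. For large $\Lambda$, the limit points of (4.2) are thus arbitrarily small if $g<2$ and arbitrarily large if $g>2$. Both are impossible. ∎

## 5 Conclusion

We have found the fastest relaxation that a positive continuous weight can produce from each initial condition of [2]. By Theorem 3, the infimum over such weights of the time needed to reach Hellinger distance $\varepsilon\in(0,1)$ is

$$\frac{\log(1/\varepsilon)+O(1)}{\kappa},$$

uniformly in $N$ and $\varepsilon$. For a fixed weight, the exponent $N/2$ in [2] can be doubled, but no more, for the first two initial conditions. It cannot be improved for the third. Theorem 4(b) shows that, for (I) with $N$ even, the restriction is not a consequence of the quaternion determinant structure alone.

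In total variation we have determined the optimal exponent, but our bounds differ by the factor $1+N\tau$. We do not know whether this factor can be removed.
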